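# Optimal ratios for non-negative submodular probing with stochastic contention resolution schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic probing, elements are active independently with known probabilities. A probe reveals the state of an element, and a probed element that is active must be kept. Adamczyk (2015) showed that a $(b,c)$-balanced stochastic contention resolution scheme gives approximation ratio $c(be^{-b}-o(1))$ for every non-negative submodular objective.

We determine what should replace $be^{-b}$. First, for a scheme over an arbitrary solvable relaxation, the optimal ratio in the oracle model is exactly $c\,\chi(b)$ for every $b\le 1$ and $c<1$. The function $\chi$ is defined by a variational problem and satisfies $be^{-b}<b/(1+b/2)^2\le\chi(b)\le b/(1+b)$. Second, when the relaxation is built from the exact convex hulls of the constraints, one can do better. The optimal ratio is then $(1\pm o(1))\,c(1-e^{-b})$ as $c\to0$, so non-monotone objectives become as easy as monotone ones.

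## 1 Introduction

Gupta and Nagarajan [13] introduced stochastic probing as a common model for stochastic matching and posted pricing. Adamczyk, Sviridenko and Ward [2] extended it to monotone submodular objectives, and for these, online contention resolution gives ratio $c(1-e^{-b})$ [11]. Adamczyk [1] treated all non-negative submodular objectives and obtained $c\,be^{-b}$ from measured continuous greedy [10]. The later ratio $1/(e(k+1))$ for $k$ matroids [3] rests on the same fractional bound.

The deterministic problem has since moved well past $1/e$. The ratio over a down-closed polytope rose to $0.401$ [6], to $4/9$ [5] and to $2\sqrt3-3$ [4]. Chen, Gao, Lin, Sun and Zhang [9] then identified the optimal constant $\chi^*\in[0.4641,0.4705]$. These results produce a point of the polytope, whereas a scheme needs a point of the polytope scaled by $b$. Averaging their inequalities over the outcomes of an optimal strategy, and then scaling, gives $cb\chi^*$. So the best general ratio that we can read off from earlier work is $c\max\{be^{-b},b\chi^*\}$. For $b\le3/4$ this is still the ratio of [1].

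We first fix the model and notation.

#### The probing model

An instance has a set $E$ of $n$ elements, probabilities $p_e\in(0,1]$, and down-closed families $\mathcal I^{in},\mathcal I^{out}\subseteq2^E$. A strategy may probe $e$ only if adding $e$ leaves the probed set in $\mathcal I^{out}$ and the kept set in $\mathcal I^{in}$. It earns $\mathbb E f(S)$, where $S$ is the final kept set. We write $\mathrm{OPT}$ for the best possible earning.

A *relaxation* is a down-closed polytope $\mathcal P\subseteq[0,1]^E$, given by a separation oracle, that contains the vector of probing probabilities of every feasible strategy. The theorem of [1] is stated for the *exact* relaxation
$$\{x\in\operatorname{conv}(\mathcal I^{out}) : p\cdot x\in\operatorname{conv}(\mathcal I^{in})\},$$
where products of vectors are coordinatewise. When we use this relaxation, we assume linear optimization oracles for both families. Applications to several matroids use the intersection of their polytopes, which is in general not exact.

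#### Submodular optimization

The objective $f\ge0$ is submodular, has $f(\emptyset)=0$, and is given by a value oracle. Let $R(y)$ contain each $e$ independently with probability $y_e$, and let $F(y)=\mathbb Ef(R(y))$. Write $f(e\mid S)=f(S+e)-f(S)$. We order $E$ by non-decreasing $f(\{e\})$ and write $S_{<e}$ for the part of $S$ before $e$. Then
$$F(y)=\sum_e y_e\,\mathbb E f(e\mid R(y)_{<e}),\qquad |f(e\mid S_{<e})|\le n f(\{e\}).\tag{1}$$

Let $f^+(y)$ be the maximum of $\mathbb Ef(U)$ over random sets $U$ with marginals at most $y$. Put
$$\mathcal Q=\{p\cdot x:x\in\mathcal P\},\qquad V=\max_{y\in\mathcal Q}f^+(y).$$
The kept set of any strategy has marginals in $\mathcal Q$, so $\mathrm{OPT}\le V$ [2].

A smooth function on a box is *DR* if every entry of its Hessian is at most $0$. The function $F$ is DR, and so is its composition with an affine map that has non-negative coefficients. A DR function is concave between any two comparable points. This gives a fact that we use often.

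**(F)** *Let $G\ge0$ be DR on a box. If every coordinate of $y$ moves at most a fraction $\delta$ of the way to its lower end, the new value is at least $(1-\delta)G(y)$. The same holds for moves toward the upper ends.*

Indeed, the new point is $(1-\delta)y+\delta y'$ for a point $y'$ of the box that is comparable with $y$.

#### Contention resolution schemes

A strategy *simulates* a probe of $e$ by giving up $e$ and tossing a coin of bias $p_e$. As $e$ is never probed, we identify its state with the first such toss.

**Definition 1.** A *$(b,c)$-balanced stoch-CR scheme* for $\mathcal P$ is a feasible polynomial-time strategy that receives $x\in b\mathcal P$ and $R(x)$. Let $W$ be the set of active elements of $R(x)$. The scheme keeps a set $S\subseteq W$ such that, for every $e$ with $x_e>0$:

1. $\Pr[e\in S\mid e\in W]\ge c$;
2. $\Pr[e\in S\mid W]$ is non-increasing in $W$ on sets containing $e$.

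In [1], monotonicity is worded in terms of the input set, with the states averaged out. The proof there applies the rounding theorem of Chekuri, Vondrák and Zenklusen [8] to $W$, and that step needs condition 2.

The averaged wording is not enough for this step. Take two elements with $x_e=1$ and $p_e=1/2$, and let $f(S)=\min(|S|,1)$. Probe a random one of them, simulating if it is not in the input, and probe the other only after a success. Then $c=3/4$, but $\mathbb Ef(S)=1/2<cF(p\cdot x)$.

Both constructions of [1] satisfy condition 2, because in them an additional sampled or active element can only hurt $e$.

### 1.1 Overview of the results

Throughout, $b,c\in(0,1]$ and a small $\varepsilon>0$ are fixed.

#### 1.1.1 Arbitrary relaxations

For a rational vector $d\in(0,1)^m$ and variables $u,v\in[0,1]^m$, write
$$\bar z_j=d_ju_j+(1-d_j)v_j,\qquad D_j=(1-d_j)\partial_{u_j}-d_j\partial_{v_j}.$$
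Points with $u=v$ are called *diagonal*. Think of $m$ classes of elements, where a hidden set occupies a fraction $d_j$ of class $j$. A solution takes fractions $u_j$ and $v_j$ of the hidden and the remaining part.

**Definition 2.** A *test* is a DR function $J(u,v)\ge0$ with $J(\mathbf1,\mathbf0)>0$ and $D_jJ=0$ on the diagonal for every $j$. Let
$$\chi(b)=\inf_{m,d,J}\ \frac{\max_{0\le z\le bd}J(z,z)}{J(\mathbf1,\mathbf0)}.$$

These are the balanced tests of [9], with the numerator restricted to $z\le bd$. We have $\chi(1)=\chi^*$ (Appendix B).

**Theorem 1.**

*(a) Given a relaxation and a $(b,c)$-balanced stoch-CR scheme for it, a polynomial-time strategy earns at least $(c\chi(b)-\varepsilon)V$.*

*(b) If $c<1$, no algorithm with polynomially many oracle calls earns $(c\chi(b)+\varepsilon)\mathrm{OPT}$ on all such inputs, even with membership oracles for the constraints.*

**Proposition 2.** $\displaystyle\max\Big\{\frac b{(1+b/2)^2},\ b\chi(1)\Big\}\le\chi(b)\le\frac b{1+b}.$

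Since $1+b/2<e^{b/2}$, Theorem 1 strictly improves the ratio of [1] for every $b$ and $c$. It is never below $cb\chi^*$, and is strictly above it at least for $b\le0.9$.

At $b=1$, part (a) is essentially the result of [9] applied to $f^+$. Our proof for all $b$ follows their plan: duality with tests, two tables for the small coordinates, and a discarded middle range. Their statements concern $b=1$, so we give a complete proof.

#### 1.1.2 Exact convex hulls

The barrier in Theorem 1(b) uses a relaxation with a large integrality gap. With the exact relaxation it can be broken.

**Theorem 3.** *Suppose we are given a $(b,c)$-balanced stoch-CR scheme for the exact relaxation.*

*(a) A polynomial-time strategy earns at least $\big(c(1-e^{-b})(1-3bc^{1/3})-\varepsilon\big)V$.*

*(b) If $c\le1/4$, no algorithm with polynomially many calls to the scheme and to the value, membership and optimization oracles earns $c(1-e^{-b})(1+5c)\,\mathrm{OPT}$ on all inputs. This holds even for monotone $f$.*

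We have $1-e^{-b}>b/(1+b)$. So for every $b$, including $b=1$, part (a) exceeds $c\chi(b)$ once $c$ is small. The table lists the coefficient of $c$.

| $b$ | $be^{-b}$ [1] | $b\chi^*$, at most | $\chi(b)$, Theorem 1 | Theorem 3, $c\to0$ |
|---|---|---|---|---|
| $1/4$ | 0.1947 | 0.1177 | [0.1975, 0.2000] | 0.2212 |
| $1/2$ | 0.3033 | 0.2353 | [0.3200, 0.3334] | 0.3935 |
| $3/4$ | 0.3543 | 0.3529 | [0.3966, 0.4286] | 0.5276 |
| $1$ | 0.3679 | 0.4705 | $\chi^*$ | 0.6321 |

We have no closed form for $\chi(b)$, and we do not bound how the running time in Theorem 1 depends on $\varepsilon$. For exact hulls and $c$ bounded away from $0$, the optimal ratio remains open.

## 2 Optimization over an arbitrary relaxation

#### Solving the mathematical program

A *comparison* is an inequality
$$f(U)\le\Phi(y)+\langle g(y),\mathbf1_U-y\rangle\tag{2}$$
that holds for every objective $f$, every $y\in[0,1]^E$ and every $U\subseteq E$, where $\Phi$ and $g$ do not depend on $U$. Each $g_e(y)$ must be a linear combination, or an average, of values of $F$ at points computable from $y$, with bounded total weight. Pedramfar and Aggarwal [14] showed that such inequalities reduce maximization to online linear optimization.

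Our setting needs one extra step, because an element with tiny $p_e$ can have value far above $V$. Let $q_e=\max_{y\in\mathcal Q}y_e$, and delete the elements with $q_e=0$. Then $\max_e q_ef(\{e\})\le V\le\sum_eq_ef(\{e\})$. Define
$$\sigma_e=\min(1,nq_e/\varepsilon),\qquad\tilde f(S)=F(\sigma\cdot\mathbf1_S),\qquad\tilde{\mathcal Q}=\{y/\sigma:y\in\mathcal Q\}.$$
The function $\tilde f$ is non-negative and submodular, and its multilinear extension is $\tilde F(y)=F(\sigma\cdot y)$. Call $e$ *rare* if $\sigma_e<1$. Rare coordinates are at most $\varepsilon/n$ throughout $\tilde{\mathcal Q}$.

**Lemma 4.** *Apply a comparison to $\tilde f$. In polynomial time we can list points of $\tilde{\mathcal Q}$ such that, with probability at least $1-\varepsilon$, one of them has $\Phi(y)\ge(1-2\varepsilon)V$.*

*Proof.* Take a distribution over sets with value $V$ and marginals $y^0\in\mathcal Q$. Remove the rare elements from every set, and give each rare singleton $\{e\}$ mass $y^0_e/\sigma_e$. The total mass is at most $1+\varepsilon$. By subadditivity, the total $\tilde f$-value is at least $V$. After normalizing, we have a distribution with marginals $y^*\in\tilde{\mathcal Q}$ and value at least $(1-\varepsilon)V$. Averaging (2) over it gives
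$$(1-\varepsilon)V\le\Phi(y)+\langle g(y),y^*-y\rangle\qquad\text{for all }y.$$

By (1), each value of $\tilde F$ is the mean of a samplable random variable of absolute value at most $n^3V/\varepsilon$. Hence we can estimate $g(y)$ within $V/\operatorname{poly}(n)$ with high probability, and the estimates $\hat g$ have norm at most a known bound $\Gamma=\operatorname{poly}(n)V$.

Run $t$ steps of projected gradient ascent on $\tilde{\mathcal Q}$ with these estimates, computing projections by the ellipsoid method [12]. Zinkevich's bound [16] holds for an arbitrary sequence of vectors and gives
$$\frac1t\sum_{i\le t}\langle\hat g_i,y^*-y_i\rangle\le\Gamma\sqrt{n/t}.$$
For polynomially large $t$, some iterate therefore has $\langle g(y_i),y^*-y_i\rangle\le\varepsilon V$. ∎

#### An optimal comparison

We first state an inequality in bounded dimension. Fix a rational $d\in(0,1)^m$, let $\tau=\frac13\min_j\min(bd_j,1-d_j)$, and let $N\ge1/\tau$ be an integer.

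A *pair* consists of DR functions $A,C\ge0$ of $(s,u,v)\in[0,N]\times[0,1]^{2m}$ such that $B=C-A$ is non-increasing in every variable. A *grid point* is a diagonal point $(s,z,z)$ whose coordinates are multiples of $1/N$. It is a *candidate* if $s\le b$ and $z\le bd$. Let $\operatorname{best}(A)$ be the maximum of $A$ over the candidates. Then
$$A(s,u,v)\le\frac2\tau\max(1,s)\operatorname{best}(A).\tag{3}$$
To see this, take a candidate with all coordinates in $[\tau,2\tau]$. Lower $(s,u,v)$ to its coordinatewise minimum with that candidate, raise the result to the candidate, and apply (F) to both moves.

**Lemma 5.** *For every $d$ and $0<\alpha<\chi(b)$ there are an integer $N\ge1/\tau$ and multipliers $\lambda_{j,\gamma}$ and $\kappa$ such that every pair satisfies*
$$\alpha\,C(0,\mathbf1,\mathbf0)\le\operatorname{best}(A)+\sum_\gamma\Big[\lambda_{0,\gamma}(B-\partial_sA)(\gamma)+\sum_{j=1}^m\lambda_{j,\gamma}D_jA(\gamma)\Big]-\kappa B(N,\mathbf1,\mathbf1).\tag{4}$$
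*Here $\gamma$ ranges over the grid points, $\lambda_{0,\gamma}\ge0$, $\kappa\ge0$, and the absolute values of all multipliers sum to at most $N$.*

The proof is in Appendix A. We now lift (4) to set functions.

**Lemma 6.** *There is a comparison with*
$$\Phi(y)=\frac{\max_{w\in\mathcal C(y)}F(w)}{(1-5\varepsilon)\chi(b)},$$
*where $\mathcal C(y)$ is a list of constantly many points $0\le w\le by$, computable from $y$.*

*Proof.* Assume that $1/\varepsilon$ is an integer, and let $\alpha=(1-\varepsilon)\chi(b)$ and $\theta_0=1/2$. For $i=1,\dots,1/\varepsilon$, let $d$ list all multiples of $\varepsilon\theta_{i-1}$ in $(0,1)$. Take $\tau$, $N$ and the multipliers of Lemma 5 for this $d$, and set
$$\theta_i=\min\{\theta_{i-1}/2,\ \varepsilon\tau/(2N^2)\}.$$

Fix $i$, $y$ and $U$, and write $o=\mathbf1_U$. Call $e$ *heavy* if $y_e>\theta_{i-1}$ and *light* if $y_e\le\theta_i$. Let $Z_i$ be the set of all other elements. Put a heavy element $e$ in the class $E_j$ for which
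$$(1-\varepsilon)y_e\le d_j<(1-\varepsilon)y_e+\varepsilon\theta_{i-1}.$$
Then $d_j<y_e$. The number $a_e=d_j+(1-\varepsilon)(o_e-y_e)$ lies in $[0,1]$ and is within $\varepsilon$ of $o_e$.

For $r\in[0,1]$ and $s\in[0,N]$, let $G(r,s,u,v)=F(w)$, where
$$w_e=\begin{cases}a_eu_j+(1-a_e)v_j&e\in E_j,\\(1-\varepsilon)(ro_e+sy_e)&e\text{ light},\\0&e\in Z_i.\end{cases}$$
Since $N\theta_i\le\varepsilon$, the point $w$ lies in the cube. So $G$ is non-negative and DR, and $A=G(0,\cdot)$ and $C=G(1,\cdot)$ form a pair. By (F),
$$C(0,\mathbf1,\mathbf0)\ge(1-\varepsilon)^2f(U\setminus Z_i).$$

For $r=0$ and a grid point $\gamma$, the point $w=w^\gamma$ does not depend on $U$. If $\gamma$ is a candidate, then $w^\gamma\le by$, and we put $w^\gamma$ in $\mathcal C(y)$. The chain rule and concavity in $r$ give
$$D_jA(\gamma)=(1-\varepsilon)\sum_{e\in E_j}(o_e-y_e)\,\partial_eF(w^\gamma),$$
$$(B-\partial_sA)(\gamma)\le(1-\varepsilon)\sum_{e\text{ light}}(o_e-y_e)\,\partial_eF(w^\gamma).$$
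Both right sides have the form required in (2), as $\partial_eF$ is a difference of two values of $F$.

For the last term of (4) we use a greedy linear minorant, as in [4]. Let $Y=w^\gamma$ for $\gamma=(N,\mathbf1,\mathbf1)$. On sets of light elements define
$$h(S)=F(Y+(1-\varepsilon)\mathbf1_S)-F(Y).$$
This function is submodular, $h(\emptyset)=0$, and $h\ge-F(Y)$. Let $\ell$ be the vector of its successive marginals in order of decreasing $y_e$, extended by zeros. Then $h(S)\ge\langle\ell,\mathbf1_S\rangle$, and
$$\langle\ell,y\rangle=\int_0^{\theta_i}h(\{e\text{ light}:y_e>t\})\,dt\ge-\theta_iF(Y).$$
Since $B(N,\mathbf1,\mathbf1)$ is the value of $h$ on the light part of $U$, we get
$$-B(N,\mathbf1,\mathbf1)\le-\langle\ell,o-y\rangle+\theta_iF(Y).$$
By (3) and $\kappa\le N$, we have $\kappa\theta_iF(Y)\le\varepsilon\operatorname{best}(A)$. Thus (4) yields a vector $g^i$, independent of $U$, with
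$$\alpha(1-\varepsilon)^2f(U\setminus Z_i)\le(1+\varepsilon)\max_{w\in\mathcal C(y)}F(w)+\langle g^i,o-y\rangle.$$

The sets $Z_i$ are disjoint, so submodularity and non-negativity give $\sum_i[f(U)-f(U\setminus Z_i)]\le f(U)$. Averaging over $i$ and using $(1-\varepsilon)^4/(1+\varepsilon)\ge1-5\varepsilon$ finishes the proof. ∎

#### Rounding with the scheme

We equalize the selection probabilities, as in the strict schemes of [8], using the simulated probes of [1].

**Lemma 7.** *For any $y\in b\mathcal Q$, a polynomial-time strategy earns at least $cF(y)-\varepsilon V$.*

*Proof.* Let $x=y/p$, so that $W$ is distributed as $R(y)$. Estimate $c_e=\Pr[e\in S\mid e\in W]\ge c$ by running the scheme on simulated states. Let $Z$ contain each $e$ independently with probability approximately $c/c_e$.

Now run the scheme, but simulate all probes outside $Z$. The joint law of $(W,S)$ is unchanged and is independent of $Z$. The strategy is feasible because both families are down-closed, and it keeps $S\cap Z$. Except with probability $\varepsilon/2$ over the estimates, every $c'_e=\Pr[e\in S\cap Z\mid e\in W]$ is within $\varepsilon/(2n^2)$ of $c$.

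By submodularity, $f(S\cap Z)\ge\sum_{e\in S\cap Z}f(e\mid W_{<e})$. Given $e\in W$, both $\Pr[e\in S\cap Z\mid W]$ and $f(e\mid W_{<e})$ are non-increasing in $W$. Harris's inequality and (1) give
$$\mathbb Ef(S\cap Z)\ge\sum_ec'_e\,y_e\,\mathbb Ef(e\mid W_{<e})\ge cF(y)-\varepsilon V/2.$$
Failed estimates cost at most another $\varepsilon V/2$. ∎

*Proof of Theorem 1(a).* Apply Lemma 4 to the comparison of Lemma 6. Among all lists $\mathcal C(y)$ obtained, pick the point $w$ with the largest estimated value of $\tilde F$. Then $\sigma\cdot w\in b\mathcal Q$, and $F(\sigma\cdot w)\ge(\chi(b)-O(\varepsilon))V$ with probability $1-O(\varepsilon)$. Apply Lemma 7 and rescale $\varepsilon$.

The thresholds and grids depend only on $b$ and $\varepsilon$. The real multipliers need not be known. They lie in a bounded set of constant dimension, so we can try every point of a net of mesh $1/\operatorname{poly}(n)$ and keep the best $w$. ∎

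#### Explicit bounds

*Proof of Proposition 2.* Let $J$ be a test and $H(z)=J(z,z)$. By (F), $H(bz)\ge bH(z)$, so $\chi(b)\ge b\chi(1)$.

For the other lower bound we use the two chains of Aggarwal and Lu [5, Lemma 4.1], with their parameter set to $1/b$. Order the classes by non-decreasing $d_j(1-d_j)$, and put
$$\phi_j=\frac{bd_j}{1+bd_j},\qquad X_j=(\phi_1,\dots,\phi_j,0,\dots,0),\qquad Y_j=(\phi_1,\dots,\phi_j,1,\dots,1).$$
On the diagonal, $\partial_{u_j}J=d_j\partial_jH$ and $\partial_{v_j}J=(1-d_j)\partial_jH$. So whenever $v\le u$,
$$\partial_{u_j}J(u,v)\le d_j\,\partial_jH(v),\qquad\partial_{v_j}J(u,v)\ge(1-d_j)\,\partial_jH(u).$$
Integrating along the segment from $(Y_{j-1},X_{j-1})$ to $(Y_j,X_j)$ gives
$$J(Y_{j-1},X_{j-1})-J(Y_j,X_j)\le\frac1b\big[H(X_j)-H(X_{j-1})\big]+bd_j(1-d_j)\big[H(Y_j)-H(Y_{j-1})\big].$$
The coefficients $bd_j(1-d_j)$ are non-decreasing and at most $b/4$, and $H\ge0$. Summation by parts therefore gives $J(\mathbf1,\mathbf0)\le(1+1/b+b/4)H(\phi)$. As $\phi\le bd$, we get $\chi(b)\ge b/(1+b/2)^2$.

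For the upper bound, take $d=(\delta,1-\delta)$ and
$$J=u_1(1-v_2)+\frac{1-\delta}\delta\,v_1(1-u_2)+b\bar z_2.$$
Direct differentiation shows that $J$ is a test. For $z\le bd$ we have $J(z,z)=z_1(1-z_2)/\delta+bz_2\le b$, while $J(\mathbf1,\mathbf0)=1+b(1-\delta)$. Let $\delta\to0$. ∎

## 3 Optimization over exact convex hulls

We prove Theorem 3(a). Non-monotonicity costs little when all coordinates are small, as Chekuri and Livanos [7] showed for the correlation gap. With exact hulls, the large coordinates can be rounded without the scheme, so they do not pay the factor $c$. We split the elements according to the algorithm's current point, and a comparison makes this split valid against every competitor.

Let $\theta=2c^{1/3}$. We may assume $b\theta<1$, since otherwise the claim is empty. We may also assume $\varepsilon\le\theta$.

#### The comparison

Given $y$, let $E_h=\{e:y_e>\theta\}$. Subadditivity gives $f(U)\le f(U\cap E_h)+f(U\setminus E_h)$. Two uses of (F) give
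$$f(U\cap E_h)\le4F(\tfrac12\mathbf1_{E_h}).$$

For the other part we follow the measured greedy path [10]. For $s\in[0,b]$ and $e\notin E_h$, set
$$z_e(s)=1-e^{-sy_e},\qquad g^s_e=(1-z_e(s))\,\partial_eF(z(s)).$$
Set both to zero on $E_h$. All coordinates of $z=z(s)$ are at most $b\theta$. By (F) and concavity,
$$(1-b\theta)f(U\setminus E_h)\le F(z\vee\mathbf1_{U\setminus E_h})\le F(z)+\langle g^s,\mathbf1_U\rangle=F(z)+\frac d{ds}F(z)+\langle g^s,\mathbf1_U-y\rangle.$$
Multiply by $e^{s-b}$ and integrate over $[0,b]$. Together with the bound on $f(U\cap E_h)$, this gives a comparison with
$$\Phi(y)=\frac{F(z(b))}{(1-b\theta)(1-e^{-b})}+4F(\tfrac12\mathbf1_{E_h}),\qquad z(b)\le by.$$

Apply Lemma 4 and pick the point with the best estimate of $\Phi$. No rare element lies in $E_h$, because $\varepsilon\le\theta$. After undoing the scaling, we have with probability $1-O(\varepsilon)$ a point $w\in b\mathcal Q$ and a set $E_h$ with $\theta\mathbf1_{E_h}\in\mathcal Q$ such that
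$$\frac{F(w)}{(1-b\theta)(1-e^{-b})}+4F(\tfrac12\mathbf1_{E_h})\ge(1-O(\varepsilon))V.\tag{5}$$

#### Rounding the large coordinates

The relaxation is exact, so $\theta\mathbf1_{E_h}\in\operatorname{conv}(\mathcal I^{in})$ and $\theta\mathbf1_{E_h}/p\in\operatorname{conv}(\mathcal I^{out})$. The optimization oracles let us compute convex decompositions of both points [12]. Sample independent sets $I^{in}\in\mathcal I^{in}$ and $I^{out}\in\mathcal I^{out}$ with these marginals, and a uniformly random subset $X\subseteq E_h$, all three independently.

Probe every element of $X\cap I^{in}\cap I^{out}$. This is feasible whatever the outcomes are. Given $X$, each $e\in X$ is kept with probability exactly $\theta\cdot(\theta/p_e)\cdot p_e=\theta^2$. Every $S\subseteq X$ satisfies $f(S)\ge\sum_{e\in S}f(e\mid X_{<e})$. So this strategy earns at least $\theta^2F(\frac12\mathbf1_{E_h})$.

#### Analysis

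Lemma 7 gives a second strategy, which earns at least $cF(w)-\varepsilon V$. Use the one with the larger estimated guarantee. Write $\beta=c(1-e^{-b})\le bc$. By (5), up to an additive $O(\varepsilon)$, the ratio is at least
$$\Big(\frac1{\beta(1-b\theta)}+\frac4{\theta^2}\Big)^{-1}\ge\beta\Big(1-b\theta-\frac{4bc}{\theta^2}\Big)=\beta\,(1-3bc^{1/3}).$$
Rescaling $\varepsilon$ proves Theorem 3(a). ∎

## A Proof of Lemma 5

#### Separation

Suppose that for some $N\ge1/\tau$ no pair with $C(0,\mathbf1,\mathbf0)=1$ satisfies all of
$$\operatorname{best}(A)<\alpha+\tfrac1N,\qquad B(N,\mathbf1,\mathbf1)>-\tfrac1N,\qquad|D_jA(\gamma)|<\tfrac1N,\qquad(B-\partial_sA)(\gamma)<\tfrac1N,\tag{6}$$
the last two for all $j$ and all grid points $\gamma$.

Map each such normalized pair to the vector that lists $A(\gamma)-\alpha$ for the candidates, the number $-B(N,\mathbf1,\mathbf1)$, and all $D_jA(\gamma)$ and $(B-\partial_sA)(\gamma)$. The image is convex and misses the open box described by (6). So there is a vector $\Lambda\ne0$, non-negative outside the $D_j$-coordinates, whose inner product with every image point is at least $\|\Lambda\|_1/N$.

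The pair $A=C=1$ shows that the candidate coordinates of $\Lambda$ sum to at least $\|\Lambda\|_1/N$. Scale this sum to $1$. The remaining coordinates are multipliers for which (4) holds on normalized pairs. Homogeneity extends (4) to all pairs; if $C(0,\mathbf1,\mathbf0)=0$, add a constant to $A$ and $C$ and let it tend to zero.

It remains to rule out that a normalized pair satisfying (6) exists for every large $N$. From such pairs we build a test with ratio $\alpha+O(\varepsilon)$, for arbitrarily small $\varepsilon>0$. This contradicts $\alpha<\chi(b)$. Write $\omega=(u,v)$.

#### Step 1: averaging along the diagonal

Let $\rho=\varepsilon\tau$. By (3), $A\le(2/\tau)\max(1,s)$. At a grid point $(s,\mathbf0,\mathbf0)$ with $s\in[\rho/4,\rho/2]$, concavity gives $\partial_sA\le A/s\le8/(\tau\rho)$. Since $B$ is non-increasing, (6) gives
$$-1/N\le B\le1+8/(\tau\rho)\qquad\text{whenever }s\ge\rho/2.$$

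Let $(\zeta_0,\zeta)$ be a random vector with a fixed smooth density supported in $[\rho,2\rho]^{m+1}$. For $s\le N-1$ define
$$\bar A(s,u,v)=\mathbb E\,A\big(\zeta_0+s,\ \zeta+(1-\varepsilon)u,\ \zeta+(1-\varepsilon)v\big),$$
and define $\bar B$ and $\bar C$ in the same way. Then $\bar A$ and $\bar C$ are non-negative and DR, and $\bar B$ is non-increasing.

Both $\partial_{u_j}\bar B$ and $\partial_{v_j}\bar B$ are non-positive, and integration by parts in $\zeta_j$ bounds their sum. So each is at least $-L$, for a constant $L$ independent of $N$. Set
$$T=\frac{3+m(L+2)/\tau}\varepsilon.$$
On $s\le T+1$, the following hold as $N\to\infty$.

- **(i)** $\bar C(0,\mathbf1,\mathbf0)\ge(1-\varepsilon)^2$, by (F).
- **(ii)** $\bar A(s,z,z)\le\alpha/(1-\varepsilon)+o(1)$ for $s\le b$ and $z\le bd$. Indeed, for each point $\xi$ in the average there is a candidate between $(1-\varepsilon)\xi$ and $\xi$, and (F) applies.
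- **(iii)** $\partial_s\bar A,\partial_s\bar C\ge-o(1)$. Both functions are bounded on $s\le T+1$, and are concave and non-negative in $s$ up to $N-1$.
- **(iv)** On the diagonal, $\bar B\le\partial_s\bar A+o(1)$. Moreover $\delta_j(s,z):=D_j\bar A(s,z,z)$ tends to $0$ in $C^2$ norm.

To prove (iv), consider diagonal points with $(s,z)\in[\rho/2,T+3]\times[\rho/2,1-\rho/2]^m$. There $B$ and the first partial derivatives of $A$ are non-increasing and bounded independently of $N$. For such a function, the oscillations over the grid cells in this box sum to $O(N^m)$, by telescoping in the direction $(1,\dots,1)$. Each cell has volume $N^{-m-1}$. So by (6), the integrals of $|D_jA|$ and $(B-\partial_sA)^+$ over these cells are $O(1/N)$. Convolving with the fixed smooth density gives (iv).

#### Step 2: exact balance for the given classes

Put
$$A^*=\bar A-\sum_j(u_j-v_j)\,\delta_j(s,\bar z)+\varepsilon(1+5s),\qquad B^*=\bar B+\varepsilon.$$
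Since $D_j\bar z=0$ and $D_j(u_j-v_j)=1$, we have $D_jA^*=0$ on the diagonal.

Let $\nu=\frac12\varepsilon\tau^2e^{-(T+m+1)}$. By (i)–(iv), we can fix $N$ so large that, for $s\le T+1$:

- $A^*\ge0$, $B^*\ge\varepsilon/2$, and $(A^*+B^*)(0,\mathbf1,\mathbf0)\ge1-2\varepsilon$;
- $A^*$ and $A^*+B^*$ have $s$-derivative at least $4\varepsilon$ and Hessian entries at most $\nu$;
- $B^*-\partial_sA^*\le-3\varepsilon$ on the diagonal;
- $A^*(s,z,z)\le\alpha+8\varepsilon$ for $s\le b$ and $z\le bd$.

#### Step 3: a variable for the hidden light elements

Choose a smooth function $\mu$ with $0\le\mu'\le1$ that vanishes on $(-\infty,-2\varepsilon]$ and satisfies $\mu(t)\ge t+\varepsilon$ everywhere. Let
$$M=\mu(B^*-\partial_sA^*),\qquad K=\partial_sA^*+M.$$
Then $M\ge0$, $M$ vanishes near the diagonal, and $K\ge B^*+\varepsilon$. The gradient of $K$ is a convex combination of $\nabla\partial_sA^*$ and $\nabla B^*$, so its entries are at most $\nu$.

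For small $\eta>0$, let $\varphi$ be a smooth, concave, non-decreasing function with $\varphi(r)=r$ for $r\le\eta$ that is constant for $r\ge2\eta$. For $r\in[0,1]$ and $s\in[0,T]$, define
$$G_0(r,s,\omega)=A^*(s+\varphi(r),\omega)+\varphi(r)M(s,\omega)+(r-\varphi(r))B^*(s,\omega).$$
As $\eta\to0$, uniformly in $r$,
$$\begin{aligned}
G_0&=A^*+rB^*+O(\eta)&&\text{in }C^2\text{ norm over }(s,\omega),\\
\partial_rG_0&=\varphi'K+(1-\varphi')B^*+O(\eta)&&\text{in }C^1\text{ norm over }(s,\omega),\\
\partial_r^2G_0&=\varphi''\cdot(K-B^*+O(\eta))+(\varphi')^2\,\partial_s^2A^*(s+\varphi,\omega).
\end{aligned}$$
Since $\varphi''\le0$ and $K-B^*\ge\varepsilon$, all Hessian entries of $G_0$ are at most $2\nu$ for small $\eta$. Set
$$G=G_0+\varepsilon\big(1-e^{-r-s-\sum_j\bar z_j}\big).$$
The added term has Hessian entries at most $-2\nu$. So for small $\eta$ the function $G$ is non-negative and DR, with
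$$\partial_rG\ge0,\qquad\partial_sG\ge\varepsilon,\qquad G(1,0,\mathbf1,\mathbf0)\ge1-3\varepsilon.$$
Also, for each variable $a$ among the $u_j$ and $v_j$,
$$\partial_aG(1,T,\omega)-\partial_aG(0,T,\omega)\ge-L-2.\tag{7}$$
For $r<\eta$ and $\omega$ near the diagonal, $G_0=A^*(r+s,\omega)$. Therefore
$$\partial_rG=\partial_sG\quad\text{and}\quad D_jG=0\qquad\text{when }r<\eta\text{ and }u=v.\tag{8}$$

#### Step 4: extension to all $s$

Let
$$G_\infty(\omega)=G(0,T,\omega)-\frac{L+2}\tau\sum_j\bar z_j.$$
This function is DR, and $D_jG_\infty=0$ on the diagonal. Since $G(0,T,\omega)\ge\varepsilon T$, we have $G_\infty\ge3$. The difference $G-G_\infty$ is non-decreasing in $r$ and $s$. By (7) and the DR property, it is non-decreasing in $\omega$ too. At $s=T$ it is non-negative.

Take a smooth, concave, non-decreasing $\psi$ with $\psi(t)=t$ for $t\le-2$ that is constant for $t\ge-1$. Define
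$$J=\begin{cases}G_\infty+\psi(G-G_\infty)&s\le T,\\G_\infty+\psi(0)&s\ge T.\end{cases}$$
The two formulas agree near $s=T$, so $J$ is smooth. For $s\le T$ we have $\min(G,1)\le J\le G$ and
$$\nabla^2J=\psi'\,\nabla^2G+(1-\psi')\nabla^2G_\infty+\psi''\,\nabla(G-G_\infty)\nabla(G-G_\infty)^{\top}.$$
Every entry of this matrix is at most $0$. So $J$ is non-negative and DR for all $s\ge0$.

Finally, add a class with a rational $d_0>0$ so small that $Td_0/(1-d_0)<\eta$. Substitute $r=u_0$ and $s=(1-d_0)v_0/d_0$, so that $D_0=(1-d_0)(\partial_r-\partial_s)$.

At a diagonal point with $s\le T$ we have $r<\eta$, and $\nabla J$ is a convex combination of $\nabla G$ and $\nabla G_\infty$. So all $D_jJ$ vanish there, by (8). For $s\ge T$ they vanish because $\nabla J=\nabla G_\infty$. Hence $J$ is a test with $m+1$ classes, and $J(\mathbf1,\mathbf0)\ge1-3\varepsilon$.

On the diagonal, $z_0\le bd_0$ means $r+s\le b$. If also $z\le bd$, then $J\le G\le\alpha+9\varepsilon$. Thus $\chi(b)\le(\alpha+9\varepsilon)/(1-3\varepsilon)$, which is false for small $\varepsilon$. ∎

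## B Lower bounds

In both constructions $p\equiv1$, $\mathcal I^{out}=2^E$ and $\mathcal I^{in}=\mathcal I_0\cup2^U$. The family $\mathcal I_0$ is public, the set $U$ is random, and the size parameter $k$ tends to infinity.

We give *reference* oracles that do not depend on $U$, and show that each fixed query receives the reference answer with probability $1-e^{-\Omega(k)}$. Fix the algorithm's coins, and let it query the value and membership of its output. A union bound along the reference run shows that the true run equals the reference run with probability $1-o(1)$. In that case the output lies in $\mathcal I_0$ and has its reference value. We will have $f=O(k)$ and $f(U)=\Omega(k)$, so the other runs add $o(1)$ to the ratio.

#### Arbitrary relaxations

The next lemma is Vondrák's smoothing [15], in the form that [9] uses for tests.

**Lemma 8.** *For a test $J$ and $\varepsilon>0$, there is a DR function $J^*\ge0$ with $|J^*-J|\le\varepsilon$ that depends only on $\bar z$ in a neighborhood of the diagonal.*

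*Proof.* Let $t=\|u-v\|$ and $\Delta=J(\bar z,\bar z)-J(u,v)$. Both $\Delta$ and its gradient vanish on the diagonal, so $\Delta=O(t^2)$ and $\nabla\Delta=O(t)$.

Take a smooth $\pi:\mathbb R\to[0,1]$ that equals $1$ below $-2$ and $0$ above $-1$. For small $\delta>0$ let $\vartheta=\pi(\delta\ln t)$. Then $\nabla\vartheta=O(\delta/t)$ and $\nabla^2\vartheta=O(\delta/t^2)$. The function $J+\vartheta\Delta=(1-\vartheta)J+\vartheta J(\bar z,\bar z)$ is non-negative, has Hessian entries at most $O(\delta)$, and tends to $J$ uniformly as $\delta\to0$. For small $\delta$, adding $\frac\varepsilon2(1-e^{-\sum_j\bar z_j})$ makes it DR. ∎

*Proof of Theorem 1(b).* Take a test with $J(\mathbf1,\mathbf0)=1$ and ratio at most $\chi(b)+\varepsilon$. Let $c'=c+\varepsilon\le1$. The ground set has $k$ blocks, each with $m$ classes of $k$ elements. From class $j$ of each block, $U$ takes a uniformly random subset of size $d_jk$, independently of the others.

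For a set $S$ and a block, let $u_j$ and $v_j$ be the fractions that $S$ takes of class $j$ inside and outside $U$. The block contributes $J^*(u,v)$ to $f(S)$ if $S$ meets it, and $0$ otherwise. Lowering the value of the empty set preserves submodularity. So $f$ is a valid objective, and $f(U)\ge(1-\varepsilon)k$.

Let $\mathcal P$ be the partition matroid polytope that allows mass $d_jk$ in class $j$ of each block. Let $\mathcal I_0$ consist of the sets that meet at most $\lceil c'k\rceil$ blocks and have at most $bd_jk$ elements in each class $j$. Then $\mathcal P$ is a relaxation.

The scheme picks $\lceil c'k\rceil$ blocks at random. In each class $j$ of these blocks it keeps $\lfloor bd_jk\rfloor$ random sampled elements, or all of them if there are fewer. This scheme satisfies condition 2 and does not depend on $U$. For $x\in b\mathcal P$, Chebyshev's inequality shows that a sampled element is kept with probability $c'-o(1)\ge c$.

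The reference objective uses $J^*(\bar z,\bar z)$ in place of $J^*(u,v)$. It does not depend on $U$, because $\bar z_j$ is the fraction of class $j$ taken by $S$. By Hoeffding's inequality and Lemma 8, a fixed set has its reference value with probability $1-e^{-\Omega(k)}$. The reference constraint is $\mathcal I_0$. A set outside $\mathcal I_0$ has $\Omega(k)$ elements, so it lies in $U$ with probability $e^{-\Omega(k)}$.

Every set in $\mathcal I_0$ has reference value at most $\lceil c'k\rceil(\chi(b)+2\varepsilon)$. Hence the ratio is at most $c\chi(b)+O(\varepsilon)$. ∎

The polynomial tests of [9] are tests in our sense, so $\chi(1)\le\chi^*$. A single block above, constrained by its partition matroid, shows that polynomially many queries cannot beat $\chi(1)$ under a matroid constraint. Corollary 3 of [9] achieves $\chi^*-\varepsilon$ for that problem. Therefore $\chi(1)=\chi^*$.

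#### Exact convex hulls

*Proof of Theorem 3(b).* Take $k$ groups of $m$ elements, where $m$ is a constant that is large in terms of $\varepsilon$. Let $f(S)$ be the number of groups that $S$ meets. Let $U$ contain one uniformly random element of each group, so that $\mathrm{OPT}=k$. Put
$$c'=\frac c{1-c}+\varepsilon,\qquad\beta=c'(1-e^{-b}+b^2c')+5\varepsilon.$$
Let $\mathcal I_0=\mathcal I_1\cup\mathcal I_2$, where

- $\mathcal I_1$ consists of the sets that meet at most $(1+\varepsilon)k/m$ groups;
- $\mathcal I_2$ consists of the sets of size at most $(bc'+2\varepsilon)k$ that meet at most $\beta k$ groups.

Every set in $\mathcal I_0$ has size at most $(1+\varepsilon)k$ and value at most $\beta k$.

*The scheme.* First let $x\in b\operatorname{conv}(\mathcal I_0)$. Retain each group independently with probability $c'$. Return the sampled elements of the retained groups if they form a set in $\mathcal I_2$, and return $\emptyset$ otherwise. This rule satisfies condition 2.

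Write $x\le x^1+x^2$ with $x^i\in b\operatorname{conv}(\mathcal I_i)$. The largest coordinates of $x^1$ in the $k$ groups sum to at most $b(1+\varepsilon)k/m$. By concavity of $a\mapsto1-(1-a)^m$, the expected number of groups met by $R(x)$ is at most
$$k\Big(1-\big(1-\tfrac{b(1+\varepsilon)}m\big)^m\Big)+\|x^2\|_1\le k\,(1-e^{-b}+b^2c'+4\varepsilon).$$
So the retained elements meet at most $(\beta-\varepsilon)k$ groups in expectation, and their expected number is at most $(bc'+\varepsilon)k$. The groups are independent and have bounded size. Hence the retained set lies in $\mathcal I_2$ with probability $1-o(1)$, even given the outcome in one group. A sampled element is therefore kept with probability $c'-o(1)\ge c/(1-c)$.

For any other $x\in b\operatorname{conv}(\mathcal I^{in})$, return $R(x)\cap U$ with probability $c$. Otherwise apply the rule above to the restriction of $x$ to $E\setminus U$, which lies in $b\operatorname{conv}(\mathcal I_0)$. This completes a $(b,c)$-balanced scheme for the exact relaxation. On points outside $b\operatorname{conv}(\mathcal I^{in})$ it returns $\emptyset$.

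*The oracles hide $U$.* Fix weights $w\ge0$, and let $w^{(i)}$ be the total weight of group $i$. Then $w(U)=\sum_iw^{(i)}X_i$, where the $X_i\in[0,1]$ are independent and have mean at most $1/m$. With probability $1-e^{-\Omega(k)}$ we have $\sum_iX_i\le\lfloor(1+\varepsilon)k/m\rfloor$. In that case $w(U)$ is at most the weight of that many heaviest groups, so
$$w(U)\le\max_{S\in\mathcal I_0}w(S).\tag{9}$$

The optimization oracle breaks ties in favor of a fixed maximizer from $\mathcal I_0$. By (9), applied to the positive part of a query, it answers as it would for $\mathcal I_0$. A fixed non-negative point outside $b\operatorname{conv}(\mathcal I_0)$ is separated from that polytope by some $w\ge0$. By (9), with the same probability it also lies outside $b\operatorname{conv}(\mathcal I^{in})$, and the scheme returns $\emptyset$. Finally, a set outside $\mathcal I_0$ meets $\Omega(k)$ groups, so it lies in $U$ with probability $e^{-\Omega(k)}$.

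The ratio is therefore at most $\beta+o(1)$. Since $b^2\le1.6(1-e^{-b})$ and $c\le1/4$, letting $\varepsilon\to0$ gives
$$\beta\to\frac c{1-c}\Big(1-e^{-b}+\frac{b^2c}{1-c}\Big)<c(1-e^{-b})(1+5c).\qquad∎$$
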